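\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\diag}{diag}

\title{The Complexity and Universality of Totally Positive Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that deciding whether a rational partial matrix has a totally positive completion is $\ER$-complete, and hence NP-hard, even if it is partial totally positive and its unspecified entries lie in two adjacent columns. For one column the problem is a linear program. The proof gives a universality theorem: the solution set of any finite system of strict polynomial inequalities over $\mathbb{Z}$, multiplied by a suitable Euclidean space, is homeomorphic to the set of totally positive completions of such a two-column instance. Totally nonnegative completion, with unrestricted pattern, is $\ER$-complete as well. Finally, we show that logarithmically many unspecified entries do not put totally positive completion in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$, and we disprove a Helly-type conjecture of Carter and Johnson.
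\end{abstract}

\section{Background}

A real matrix is \textit{totally positive} (TP) when every minor is positive, and \textit{totally nonnegative} (TN) when no minor is negative. A minor is \textit{contiguous} if it is taken from consecutive rows and consecutive columns. Fekete's Theorem says that if the contiguous minors of order at most $j$ are positive, then so are all minors of order at most $j$ \cite{FJ11}. TP matrices are therefore easy to recognize. They are also topologically simple: those of a given size form an open cell \cite{FZ00}.

In a \textit{partial matrix} only some entries are specified, and a \textit{completion} assigns real values to the others. We write $\C(M)$ for the set of TP completions of $M$. The \textit{TP completion problem} is to determine when $\C(M)$ is nonempty. For this, $M$ must be \textit{partial TP}, meaning that its fully specified minors are positive. The question is what else is needed. There are results for few unspecified entries \cite{FJS00}, for one wholly unspecified line (row or column) \cite{JS00,Cas21}, and for $3$-by-$n$ and $4$-by-$4$ patterns \cite{CDJ21,CJ22}; see \cite{JKL98} for the TN problem. If only minors of order at most two are required to be positive, taking logarithms makes the problem linear \cite{Nas10}.

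Carter and Johnson \cite{CJ21} brought computational complexity to the subject by proving that it is co-NP-complete to check partial TP. Their theorem concerns the necessary condition, and we know of no earlier hardness result for TP or TN completion itself. The relevant class turns out to be $\ER$, which consists of the problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over the reals. It contains NP \cite{SS17,Mat14}.

In Section~\ref{easy}, we observe that TP completion is a linear program when the unspecified entries lie in one line. In Section~\ref{two}, we construct partial TP matrices whose unspecified entries lie in two adjacent columns, and in Section~\ref{main} we prove that these are already universal. Given any set $S$ defined by a finite system of strict polynomial inequalities over $\mathbb{Z}$, one can compute in polynomial time such a matrix $M$ with $\C(M)$ homeomorphic to $S\times\R^h$ for some $h$. It follows that TP completion is $\ER$-complete, and that rational completions may need exponentially many digits. Thus, unless $\mathrm{P}=\ER$, no efficiently checkable conditions can be added to partial TP to characterize completability. A further reduction, which uses other patterns, shows that TN completion is $\ER$-complete too.

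The model for such results is Mn\"ev's universality theorem for point configurations \cite{Mne88,Sho91}. There one is free to prescribe the signs of the minors, and the signs encode the arithmetic. Here every sign is positive, so the arithmetic must be encoded in the specified values. We place it in the Taylor expansions of certain minors at a boundary point of the set of TP matrices. The idea of obtaining multiplication from the curvature of constraints at a very small scale appears in the work of Miltzow and Schmiermann \cite{MS24}. Their setting supplies exact addition constraints, which ours does not.

Finally, in Section~\ref{few}, we turn to matrices with few unspecified entries. With logarithmically many, partial TP can be checked in polynomial time \cite{CJ21}. We show that completability cannot, unless $\mathrm{FPT}=\mathrm{W}[1]$. We also disprove Conjecture~1 of \cite{CJ22}, on the number of minors needed to rule out a completion.

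\section{One Line in Polynomial Time}
\label{easy}

The problems \textsc{TP completion} and \textsc{TN completion} take a partial matrix with rational entries, written in binary, and ask whether it has a real TP or TN completion. We begin with the elementary upper bounds.

By Fekete's Theorem, $\C(M)$ is defined by polynomially many inequalities, one for each contiguous minor. If all unspecified entries lie in one line, each minor is an affine function of them. So $\C(M)$ is an open convex polyhedron, and linear programming decides in polynomial time whether it is empty. If instead the number of unspecified entries is fixed, we have polynomially many inequalities of bounded degree in a fixed number of variables, and the problem is again solvable in polynomial time \cite{Ren92}.

In general, one can guess real values for the unspecified entries and test the resulting matrix. The test takes polynomially many arithmetic operations and comparisons, by Dodgson condensation for TP \cite{CJ21} and by Neville elimination for TN \cite{GP92}. Any problem with such a verification procedure lies in $\ER$ \cite{EHM20}. Hence both completion problems lie in $\ER$.

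\section{Inequalities from Two Columns}
\label{two}

We keep track of the lengths of numbers as follows. A quantity is \textit{moderate} if it is at most $2^{q}$, where $q$ is a fixed polynomial in the total length of the data chosen so far. For example, the nonzero minors of a rational matrix and their reciprocals are moderate in absolute value. All constants implied by $O(\cdot)$ are moderate, and a matrix or polynomial is $O(\varepsilon)$ if each entry or coefficient is. To take a parameter \textit{small} is to set it equal to $2^{-q}$ for a sufficiently large fixed polynomial $q$. We choose only a bounded number of parameters in this way, so all numbers have polynomial length. The norm $|\cdot|$ of a vector is the sum of the absolute values of its entries.

First, we need a way to place two TP matrices side by side.

\begin{lemma}
\label{concat}
Let $X$ and $Y$ be matrices with $k$ rows, all of whose minors lie in $[1/K,K]$. Let $\Omega=\diag(\omega_1,\dots,\omega_k)$, where $\omega_1>0$ and $\omega_{a+1}\ge 2^kK^4\omega_a$. Then $[X\mid\Omega Y]$ is TP.
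\begin{proof}
Consider a minor that meets $X$ and uses $j\ge1$ columns of $\Omega Y$, and take its Laplace expansion along those columns. Let $\omega$ be the product of the $\omega_a$ over the last $j$ rows of the minor. The term that assigns these rows to $\Omega Y$ has positive sign and is at least $K^{-2}\omega$. There are fewer than $2^k$ other terms, each of absolute value at most $K^2\omega/(2^kK^4)$.
\end{proof}
\end{lemma}

The next lemma turns a question about a $k$-by-$2$ matrix into a completion problem. Let $D$ be the $k$-by-$k$ diagonal matrix with entries $(-1)^a$.

\begin{lemma}
\label{embed}
Let $T=[T_1\mid T_2]$ be a rational TP matrix, with $T_1$ and $T_2$ both $k$-by-$d$ and $2\le 2d\le k$. Let $u^0,v^0\in\mathbb{Q}^k$, and for $x,y\in\R^d$ put
\[ u=u^0+DT_1x,\qquad v=v^0+DT_2y. \]
One can construct in polynomial time a $k$-by-$2k$ partial matrix $M$, whose unspecified entries are $d$ entries of column $k$ and $d$ entries of column $k+1$, and a rational affine bijection $(x,y)\mapsto M(x,y)$ onto its completions, with the following properties.
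\begin{enumerate}
\item[(a)] The $k-1$ contiguous minors of order $k$ that use both columns $k$ and $k+1$ are positive constant multiples of $u_av_{a+1}-u_{a+1}v_a$, for $1\le a<k$.
\item[(b)] Suppose $[u\mid v]$ is TN, has positive entries, and has rank $2$ on every three consecutive rows. Then all minors of $M(x,y)$ of order less than $k$ are positive, and deleting either column $k$ or column $k+1$ leaves a TP matrix. In particular, $M$ is partial TP.
\item[(c)] $M(x,y)$ is TP if and only if $[u\mid v]$ is TP.
\end{enumerate}
\begin{proof}
Use Lemma~\ref{concat} and a Vandermonde matrix to extend $T$ on the right to a $k$-by-$k$ TP matrix $H$. By Jacobi's formula for the minors of an inverse, $G=DH^{-1}D$ is TP. Since $GDH=D$, we have
\[ Gu=Gu^0+D(x,0,0)^{\mathsf T},\qquad Gv=Gv^0+D(0,y,0)^{\mathsf T}, \]
where the blocks have lengths $d$, $d$ and $k-2d$. So $d$ entries of each of $Gu$ and $Gv$ vary freely, and the others are constant.

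Identify the standard basis vector $e_i$ of $\R^k$ with the monomial $t^{i-1}$. For small $\delta$ and $1\le a<k$, let $\bl_a=(1-\delta t)^{a-1}$, and let $\br_a$ be $\bl_a$ with its $k$ coordinates reversed. Define
\[ M(x,y)=G\,[\,\bl_{k-1},\dots,\bl_1,\;u,\;v,\;\br_1,\dots,\br_{k-1}\,]. \]
These are the completions of a partial matrix $M$ of the required shape.

For $a_1>\dots>a_j$, the minor of $[\bl_{a_1},\dots,\bl_{a_j}]$ in the first $j$ rows is
\begin{equation}
\label{binom}
(-\delta)^{\binom j2}\det\left[\binom{a_s-1}{i-1}\right]_{i,s}
=\delta^{\binom j2}\,\frac{\prod_{s<s'}(a_s-a_{s'})}{\prod_{i\le j}(i-1)!},
\end{equation}
a positive integer multiple of $\delta^{\binom j2}$. Its other minors of order $j$ are $O(\delta^{\binom j2+1})$. By the Cauchy--Binet formula, $G[\bl_{k-1},\dots,\bl_1]$ is TP for small $\delta$. Reversing the order of both rows and columns gives the same conclusion for $G[\br_1,\dots,\br_{k-1}]$.

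Now let $W$ be one of $u$, $v$ and $[u\mid v]$, and consider a matrix
\begin{equation}
\label{window}
[\,\bl_a,\dots,\bl_1,\;W,\;\br_1,\dots,\br_b\,],\qquad a,b\ge0,
\end{equation}
with at most $k$ columns. The vectors $\bl_1,\dots,\bl_a$ are supported in the first $a$ coordinates, so by \eqref{binom}, $\bl_a\wedge\dots\wedge\bl_1$ is a positive multiple of $e_1\wedge\dots\wedge e_a$. Likewise, $\br_1\wedge\dots\wedge\br_b$ is a positive multiple of $e_{k-b+1}\wedge\dots\wedge e_k$. Hence, apart from zeros and a positive constant factor, the maximal minors of \eqref{window} are the maximal minors of $W$ in rows $a+1,\dots,k-b$. Taking $W=[u\mid v]$ and $a+b=k-2$ proves (a).

In every other case, the hypothesis of (b) makes the maximal minors of \eqref{window} nonnegative and not all zero. After multiplication by $G$, they are all positive. We have now accounted for every contiguous minor of $M(x,y)$ not listed in (a), and for every contiguous minor of the matrices obtained by deleting column $k$ or $k+1$. Fekete's Theorem gives (b); note that a specified minor of order $k$ uses neither of these columns.

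If $[u\mid v]$ is TP, then so is $M(x,y)$, by (a), (b) and Fekete's Theorem. Conversely, suppose $M(x,y)$ is TP. Taking $a+b=k-1$ and $W=u$ or $v$ in \eqref{window} shows that $u_{a+1},v_{a+1}>0$. Together with (a), this shows that $[u\mid v]$ is TP.
\end{proof}
\end{lemma}

We now describe the systems of inequalities that we will realize. Identify $x\in\R^d$ with the polynomial $x(t)=\sum_j x_jt^{j-1}$. Fix $N>d$, and for each $c=1,\dots,N$ choose the following:
\begin{enumerate}
\item a node $\tau_c\in\{3c-2,3c-1\}$, which amounts to choosing the sign $\sigma_c=(-1)^{\tau_c}$;
\item a rational linear form $\ell_c$ on $\R^d$;
\item whether or not $c$ is a \textit{gate}.
\end{enumerate}
Let $\varepsilon>0$ be rational, and put $\theta_c=\varepsilon$ if $c$ is a gate and $\theta_c=\varepsilon^2$ otherwise. Our variables are $z=(x,\zeta)\in\R^{2d}$, and we set $y=x-\varepsilon\zeta$. Define linear forms
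\begin{align*}
\alpha'_c&=\varepsilon\theta_c\,x(\tau_c+1), & \alpha_c&=x(\tau_c)+\sigma_c\varepsilon\,\ell_c(x)-\alpha'_c,\\
\beta'_c&=\theta_c\,y(\tau_c+1), & \beta_c&=y(\tau_c)-\beta'_c,
\end{align*}
and the polynomials
\[ F_c=\frac1\varepsilon\det\begin{bmatrix}1+\sigma_c\alpha_c&1+\sigma_c\beta_c\\ 1-\sigma_c\alpha'_c&1-\sigma_c\beta'_c\end{bmatrix},\qquad E=(1+\sigma_N\alpha_N)(1-\sigma_N\beta'_N). \]
Expanding the determinant gives $F_c=L_c+Q_c$, with linear and quadratic parts
\begin{align}
L_c&=\sigma_c\,\zeta(\tau_c)+\ell_c(x),\label{linear}\\
Q_c&=-\frac{\theta_c}{\varepsilon}\bigl(x(\tau_c)+\sigma_c\varepsilon\,\ell_c(x)\bigr)\,y(\tau_c+1)+\theta_c\,x(\tau_c+1)\,y(\tau_c).\label{quadratic}
\end{align}
In particular, as quadratic forms in $z$,
\begin{equation}
\label{limit}
Q_c=\begin{cases}-x(\tau_c)\,x(\tau_c+1)+O(\varepsilon)&\text{if $c$ is a gate,}\\ O(\varepsilon)&\text{otherwise.}\end{cases}
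\end{equation}
For $\kappa>0$, let
\[ \Sigma_\kappa=\{z: F_1>0,\ \dots,\ F_{N-1}>0,\ F_N+\kappa E>0\}. \]

\begin{lemma}
\label{realize}
Let $\varepsilon$ be small in terms of $N$ and a bound on the absolute values of the coefficients of the $\ell_c$. For every rational $r>0$ there is $r'>0$, with $1/r'$ moderate, such that the following holds. For every rational $\kappa>0$, one can construct in polynomial time a partial TP matrix $M$ as in Lemma~\ref{embed}, with $k=3N$, such that in the coordinates $z$,
\[ \Sigma_\kappa\cap\{|z|<r'\}\ \subseteq\ \C(M)\ \subseteq\ \Sigma_\kappa\cap\{|z|<r\}. \]
Moreover, $F_1,\dots,F_{N-1}$ are positive constant multiples of $N-1$ different contiguous minors, and all other contiguous minors are positive at $z=0$.
\begin{proof}
Rows $3c-2,3c-1,3c$ consist of the pair $\tau_c,\tau_c+1$ and one spare row $a_c\in\{3c-2,3c\}$. Note that $a_c\equiv c\pmod 2$. With $\eta>0$ to be chosen, define $u$ and $\hat v$ by
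\begin{align*}
u_{\tau_c}&=1+\sigma_c\alpha_c,& u_{\tau_c+1}&=1-\sigma_c\alpha'_c,& u_{a_c}&=1+(-1)^c\,x(a_c)/\eta,\\
\hat v_{\tau_c}&=1+\sigma_c\beta_c,& \hat v_{\tau_c+1}&=1-\sigma_c\beta'_c,& \hat v_{a_c}&=1+(-1)^c\,y(a_c)/\eta.
\end{align*}
Let $v_a=\rho_a\hat v_a$, where $\rho_1=1$ and
\[ \frac{\rho_{a+1}}{\rho_a}=\begin{cases}1&\text{if $a=\tau_c$ with $c<N$,}\\ 1+\varepsilon\kappa&\text{if $a=\tau_N$,}\\ \varepsilon^{-2}&\text{otherwise.}\end{cases} \]
This has the form $u=u^0+DT_1x$, $v=v^0+DT_2y$, with $u^0_a=1$ and $v^0_a=\rho_a$.

We check that $T=[T_1\mid T_2]$ is TP. Divide each row $\tau_c+1$ by $\varepsilon\theta_c$ and multiply each spare row by $\eta$. The result is $[X\mid\Omega Y]$, where $X$ and $Y$ differ by $O(\varepsilon)$ from the Vandermonde matrix $(a^{j-1})_{a\le k,\,j\le d}$, and where $\omega_a=\rho_a/\varepsilon$ in the rows $\tau_c+1$ and $\omega_a=\rho_a$ in the other rows. The minors of the Vandermonde matrix are positive integers, so those of $X$ and $Y$ lie in $[1/K,K]$ for a moderate $K$ independent of $\varepsilon$. Also $\omega_{a+1}/\omega_a\ge1/\varepsilon$ for all $a$. So Lemma~\ref{concat} applies for small $\varepsilon$, whatever $\eta$ and $\kappa$ are.

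Let $M$ be given by Lemma~\ref{embed}. The sequence $\rho_a$ is nondecreasing and has no three equal terms, so part (b) of that lemma applies at $z=0$, and $M$ is partial TP. For $a=\tau_c$, the minor $u_av_{a+1}-u_{a+1}v_a$ equals $\varepsilon\rho_aF_c$ if $c<N$, and $\varepsilon\rho_a(F_N+\kappa E)$ if $c=N$. For every $a$, its value at $z=0$ is $\rho_{a+1}-\rho_a$. This proves the last sentence of the lemma and the inclusion $\C(M)\subseteq\Sigma_\kappa$.

If $z\in\C(M)$, then $u>0$, so $(-1)^cx(a_c)>-\eta$ for all $c$. Since $x$ has degree less than $d$, its divided difference at $a_1,\dots,a_{d+1}$ vanishes:
\[ \sum_{c=1}^{d+1}\frac{(-1)^c\,x(a_c)}{\prod_{j\le d+1,\,j\ne c}|a_c-a_j|}=0. \]
The lower bounds on the terms therefore give upper bounds too, and $x(a_c)=O(\eta)$ for $c\le d+1$. Hence $x=O(\eta)$. Likewise $y=O(\eta)$, so $z=O(\eta/\varepsilon)$. Take $\eta$ small enough that this forces $|z|<r$.

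Finally, take $r'$ small enough that $|z|<r'$ puts every $u_a$ and $\hat v_a$ in $(1/2,2)$. Neither $\eta$ nor $r'$ depends on $\kappa$. For such $z$, the minors $u_av_{a+1}-u_{a+1}v_a$ with $a$ not a node are positive, because $\rho_{a+1}/\rho_a=\varepsilon^{-2}\ge16$. If also $z\in\Sigma_\kappa$, then $[u\mid v]$ is TP, so $z\in\C(M)$.
\end{proof}
\end{lemma}

\section{TP Completion is \texorpdfstring{$\ER$}{ER}-complete}
\label{main}

A \textit{basic open set} is a set
\[ S=\{\xi\in\R^\nu: p_1(\xi)>0,\dots,p_l(\xi)>0\}, \]
where the $p_i$ have integer coefficients. As input, the $p_i$ are written as sums of monomials, with coefficients in binary and exponents in unary. We reduce from the following problem; see \cite{SS17} or \cite[Proposition 3.5]{Mat14}.

\begin{fact}
Deciding whether a basic open set is nonempty is $\ER$-complete.
\end{fact}

Call $\pi\colon U\to S$ a \textit{product map} if, for some $h\ge0$, there is a homeomorphism $U\to S\times\R^h$ whose first component is $\pi$. A composition of product maps is a product map. Write $\Delta_n=\{w\in(0,\infty)^n:|w|=1\}$ for the open simplex. Our product maps come from a standard kind of observation.

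\begin{lemma}
\label{down}
Let $B$ be an open subset of an affine space, and let $U\subseteq B\times(0,\infty)^h$ be open. Suppose $U$ is closed downward: if $(b,s)\in U$ and $0<s'\le s$ entrywise, then $(b,s')\in U$. Then the projection of $U$ onto its image $S\subseteq B$ is a product map.
\begin{proof}
We may assume $h\ge1$. Choose a bounded continuous function $\chi\ge0$ on $B\times(0,\infty)^h$ that is positive exactly on $U$. For $b\in S$ and $s\in\Delta_h$, the numbers $t$ with $(b,ts)\in U$ form a nonempty open interval with left endpoint $0$. The function
\[ \psi(b,s,t)=\int_0^t\chi(b,t's)e^{-t'}\,dt'\Big/\int_0^\infty\chi(b,t's)e^{-t'}\,dt' \]
is continuous in all variables and maps this interval increasingly onto $(0,1)$. So $(b,ts)\mapsto(b,s,\psi)$ is a continuous bijection from $U$ to $S\times\Delta_h\times(0,1)\cong S\times\R^h$. It is a homeomorphism by invariance of domain.
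\end{proof}
\end{lemma}

For a list $P$ of rational quadratic forms $P_1,\dots,P_m$ in $n$ variables, let
\[ S_P=\{w\in\Delta_n:P_1(w)>0,\dots,P_m(w)>0\}. \]
It suffices to realize these sets.

\begin{lemma}
\label{normal}
Given a basic open set $S$, one can compute in polynomial time a list $P$ and a product map $S_P\to S$ whose coordinates are quotients of rational linear forms.
\begin{proof}
Substitute $\xi_j=(2a_j-1)/a_0$, and let $S'$ be the set of $a\in(0,1)^{\nu+1}$ for which $\xi\in S$. In the coordinates $(\xi,a_0)$, it is given by $\xi\in S$, $0<a_0<1$ and $|a_0\xi_j|<1$. So $S'\to S$ is a product map by Lemma~\ref{down}. Within the cube, $S'$ is defined by the positivity of the polynomials $\tilde p_i=a_0^{\deg p_i}p_i(\xi)$. Each is an integer combination of products $q_1\cdots q_e$, where every factor is $a_0$ or some $2a_j-1$ and so has absolute value less than $1$. Let $K$ bound the absolute values of the coefficients.

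For each occurrence of a product with $e\ge2$, put $b_1=q_1$, introduce new variables $b_2,\dots,b_e$, and define the slacks $s_j=b_j-q_jb_{j-1}$. Then
\[ b_e=q_1\cdots q_e+\sum_{j=2}^e s_j\,q_{j+1}\cdots q_e. \]
Replacing each such product by its $b_e$ turns $\tilde p_i$ into an affine function $\hat p_i(a,b)$. Define $S''$ by requiring that every $a_j$ and every slack lie in $(0,1)$, and that $\hat p_i-K\sum s>0$ for all $i$, where the sum is over all slacks. These are strict inequalities of degree at most two in $(a,b)$. We may use $(a,s)$ as coordinates instead. Then $\hat p_i-K\sum s$ is nonincreasing in each slack and equals $\tilde p_i$ at $s=0$. By Lemma~\ref{down}, the projection $S''\to S'$ is a product map.

On $S''$ we have $|b_j|<j$, so after a translation of the new variables, $S''$ lies in an orthant $(0,\infty)^{n-1}$. Identify $\Delta_n$ with this orthant by $w\mapsto(w_1/w_n,\dots,w_{n-1}/w_n)$, and multiply each inequality by $w_n^2$ to obtain $P$.
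\end{proof}
\end{lemma}

We come to the central construction. Of the polynomials $F_c$, the first $2d$ will serve as local coordinates $(s,w)$. The next $m$ will decrease in $s$, and at $s=0$ they will equal $P_i(w)$ plus a negative cubic term and terms of higher order. The quadratic term has to be exactly $P_i$, since an error of polynomial bit length could change whether $S_P$ is empty. The negative cubic term keeps the higher terms from creating false solutions. The last inequality confines the solutions to a region where these expansions are valid.

\begin{theorem}
\label{cone}
Given rational quadratic forms $P_1,\dots,P_m$ in $n$ variables, one can construct in polynomial time a rational $k$-by-$2k$ partial TP matrix $M$, with $k>m$, which has exactly $6n^2+8n+12$ unspecified entries, all in its two middle columns. One also obtains rational polynomials $w_1,\dots,w_n$ of degree at most two in these entries such that $w/(w_1+\dots+w_n)$ is a product map $\C(M)\to S_P$.
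\begin{proof}
We use the notation of Section~\ref{two} with
\[ g=n(n+1)+2,\qquad d=n+3g,\qquad h=d+3g=2d-n,\qquad N=2d+m+1. \]
Thus $2d=6n^2+8n+12$. The gates are $d+1,\dots,d+g$.

\textbf{The nodes:} For $c\le d$, let $\tau_c=3c-2$ and $\ell_c=0$, so that $L_c=(-1)^c\zeta(\tau_c)$. These $d$ forms are a basis of the linear forms in $\zeta$. For $c>d$, choose $\tau_c$ so that $\sigma_c=(-1)^{d+1}$. The $j$th Lagrange polynomial for the nodes $\tau_1,\dots,\tau_d$ has sign $(-1)^{d-j}$ to the right of $\tau_d$. So \eqref{linear} becomes
\begin{equation}
\label{lagrange}
L_c=\ell_c-\sum_{j\le d}\lambda_{cj}L_j\quad(c>d),\qquad \lambda_{cj}=\prod_{i\le d,\ i\ne j}\frac{\tau_c-\tau_i}{|\tau_j-\tau_i|}>0.
\end{equation}
Let $\lambda$ be the minimum of $1$ and all the $\lambda_{cj}$. Then $1/\lambda$ is moderate.

\textbf{The gates:} The $2g$ forms $x(\tau_c)$ and $x(\tau_c+1)$, with $c$ a gate, are evaluations at distinct points, and so are independent. Extend them to a basis of the linear forms in $x$ by $n+g$ evaluations at other integers, say $0,-1,-2,\dots$. Name these new forms $\varphi_1,\dots,\varphi_n$ and $\ell_{d+1},\dots,\ell_{d+g}$, and put $\varphi=\sum_a\varphi_a$. Assign to each gate $c$ two linear forms $(A_c,B_c)$, its \textit{inputs}:
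\begin{enumerate}
\item The first $n(n+1)$ gates get the pairs $(\varphi_a,\varphi_b)$ and $(-\varphi_a,\varphi_b)$, for $1\le a\le b\le n$.
\item Gate $d+g-1$ gets $(\varphi,\varphi)$.
\item Gate $d+g$ gets $(\varphi,\ell_{d+g-1})$.
\end{enumerate}
Let $\ell_{d+g+1},\dots,\ell_h$ be the $2g$ forms $x(\tau_c)-A_c$ and $x(\tau_c+1)-B_c$, and let $\ell_{h+a}=\varphi_a$ for $1\le a\le n$. Then $\ell_{d+1},\dots,\ell_{2d}$ is a basis of the linear forms in $x$. Hence $L_1,\dots,L_{2d}$ is a basis of the linear forms in $z$, and it does not depend on $\varepsilon$.

\textbf{The remaining inequalities:} With weights $\mu_{ij}\ge1$ to be chosen, put
\[ \ell_{2d+i}=-\sum_{d<j\le h}\mu_{ij}\ell_j\quad(1\le i\le m),\qquad \ell_N=-\sum_{d<j\le 2d}\ell_j. \]
By \eqref{lagrange}, $L_N$ is a combination of $L_1,\dots,L_{2d}$ with every coefficient at most $-\lambda$. Similarly, $L_{2d+i}=-\sum_{j\le h}\mu_{ij}L_j$, where for $j\le d$ we define
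\[ \mu_{ij}=\lambda_{2d+i,j}+\sum_{d<c\le h}\mu_{ic}\lambda_{cj}\ge\lambda. \]
Therefore
\begin{equation}
\label{remainder}
F_{2d+i}=-\sum_{j\le h}\mu_{ij}F_j+R_i,\qquad R_i=Q_{2d+i}+\sum_{j\le h}\mu_{ij}Q_j,
\end{equation}
and $R_i$ is a quadratic form in $z$.

\textbf{The weights:} For $w\in\R^n$, define $z_1(w)$, linear in $w$, and $z_2(w)$, quadratic in $w$, by
\[ L_j(z_1)=0\ \ (j\le h),\qquad L_{h+a}(z_1)=w_a\ \ (a\le n),\qquad L_j(z_2)=-Q_j(z_1)\ \ (j\le 2d). \]
Let $R_i^{(2)}$ and $R_i^{(3)}$ be the parts of $R_i(z_1+z_2)$ of degrees two and three in $w$. We will choose the weights so that
\begin{equation}
\label{jets}
R_i^{(2)}=P_i,\qquad R_i^{(3)}\le-\tfrac12\ \text{ on }\Delta_n.
\end{equation}
Fix $i$. Write $\mu^\pm_{ab}$ for the weight $\mu_{ic}$ of the gate $c$ with inputs $(\pm\varphi_a,\varphi_b)$ in item 1, and set all other $\mu_{ij}$ with $d<j\le h$ equal to $1$. Put $\bar w=\sum_aw_a$.

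First drop the $O(\varepsilon)$ terms in \eqref{limit}, both in $R_i$ and in the definition of $z_2$. Then $L_j(z_2)=0$ for every $j\le2d$ that is not a gate. So at both $z_1$ and $z_1+z_2$ we have $\zeta=0$ and $\varphi_a=w_a$, and also $x(\tau_c)=A_c$ and $x(\tau_c+1)=B_c$ for every gate $c$. At $z_1+z_2$ we further have $\ell_{d+g-1}=-Q_{d+g-1}(z_1)=\bar w^2$. Thus
\begin{equation}
\label{ideal}
R_i(z_1+z_2)=-\sum_{\text{gates }c}\mu_{ic}A_cB_c=-\sum_{a\le b}(\mu^+_{ab}-\mu^-_{ab})\,w_aw_b-\bar w^2-\bar w^3.
\end{equation}
Choose rational $\mu^\pm_{ab}\ge2$, of polynomial length, so that the quadratic part of \eqref{ideal} is $P_i$.

Now restore the $O(\varepsilon)$ terms, and regard $R_i^{(2)}=R_i(z_1)$ as a function of the vector $\mu^+$. This function is affine. Indeed, $z_1$ and $Q_1,\dots,Q_h$ do not involve the weights, and every $\mu_{ij}$ is affine in $\mu^+$. By \eqref{quadratic}, $Q_{2d+i}$ involves the weights only through $\ell_{2d+i}$, which vanishes at $z_1$. The coefficients of this affine function differ by $O(\varepsilon)$ from those given by \eqref{ideal}, whose linear part is minus the identity in the basis of monomials. So, by solving a rational linear system, we can change $\mu^+$ by $O(\varepsilon)$ and obtain $R_i^{(2)}=P_i$ exactly. For small $\varepsilon$, each $\mu^+_{ab}$ changes by at most $1$, and $R_i^{(3)}=-\bar w^3+O(\varepsilon)$. This gives \eqref{jets} with all the chosen weights at least $1$.

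The coefficients of all the $\ell_c$ are bounded independently of $\varepsilon$, so we may also take $\varepsilon$ small enough for Lemma~\ref{realize}. From now on $\varepsilon$ and the weights are fixed.

\textbf{Local coordinates:} Let $\Phi=(F_1,\dots,F_{2d})$, and write its value as $(s,w)\in\R^h\times\R^n$. Its linear part $\Lambda=(L_1,\dots,L_{2d})$ is invertible. Take $r_0$ small enough that on the complex ball $|z|\le r_0$ we have $|E-1|\le1/2$, and the derivative of $\Lambda^{-1}\Phi$ is within $1/2$ of the identity in operator norm. By the contraction mapping principle, $\Phi$ is injective on this ball. It has a holomorphic inverse $\Psi$ on the ball of radius $r_1=r_0/(2\|\Lambda^{-1}\|)$, which takes real points to real points and satisfies $|\Psi(s,w)|\le2\|\Lambda^{-1}\|\,|(s,w)|$. Put
\[ f_0=(F_N/E)\circ\Psi,\qquad f_i=F_{2d+i}\circ\Psi\quad(1\le i\le m). \]
These functions vanish at the origin. By Cauchy's estimates, their derivatives of any fixed order are moderate on the ball of radius $r_1/2$.

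At the origin, all first partial derivatives of $f_0$ are at most $-\lambda$, and $\partial f_i/\partial s_j=-\mu_{ij}\le-\lambda$. Comparing terms in $\Phi(\Psi(0,w))=(0,w)$ gives $\Psi(0,w)=z_1+z_2+O(|w|^3)$. So by \eqref{remainder} and \eqref{jets}, the power series of $f_i(0,w)$ begins with $P_i(w)+R_i^{(3)}(w)$. In particular, for $w\in\Delta_n$ and $0<t<r_1/2$,
\[ \frac{d}{dt}\,\frac{f_i(0,tw)}{t^2}=R_i^{(3)}(w)+O(t)\le-\frac12+O(t). \]
Hence, for small $r_2$, the following hold on the real ball $V=\{|(s,w)|<r_2\}$:
\begin{enumerate}
\item[(i)] Every first partial derivative of $f_0$ is at most $-\lambda/2$.
\item[(ii)] For $i\ge1$, $f_i$ is decreasing in each $s_j$.
\item[(iii)] For $i\ge1$ and $w\in\Delta_n$, the function $f_i(0,tw)/t^2$ is decreasing on $0<t<r_2$ and tends to $P_i(w)$ as $t\to0$.
\end{enumerate}

\textbf{The completions:} Take $r\le r_0$ small enough that $\Phi$ maps $\{|z|<r\}$ into $V$, and obtain $r'$ from Lemma~\ref{realize}. Then take $\kappa$ small enough that $4\|\Lambda^{-1}\|\kappa/\lambda<r'$, and let $M$ be the resulting partial matrix. Let
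\[ U=\{(s,w)\in V: s>0,\ w>0,\ f_0>-\kappa,\ f_1>0,\dots,f_m>0\}. \]
By (i), every point of $U$ has $|(s,w)|<2\kappa/\lambda$. Consequently
\[ \Psi(U)\ \subseteq\ \Sigma_\kappa\cap\{|z|<r'\}\ \subseteq\ \C(M)\ \subseteq\ \Sigma_\kappa\cap\{|z|<r\}\ \subseteq\ \Psi(U), \]
so $\Phi$ is a homeomorphism from the whole of $\C(M)$ onto $U$.

By (i) and (ii), $U$ is closed downward in $s$. By Lemma~\ref{down}, forgetting $s$ is a product map onto
\[ U'=\{w>0: |w|<r_2,\ f_0(0,w)>-\kappa,\ f_1(0,w)>0,\dots,f_m(0,w)>0\}. \]
Write the points of $U'$ as $tw$ with $w\in\Delta_n$. By (i) and (iii), $U'$ is closed downward in $t$, and $tw\in U'$ for some $t$ exactly when every $P_i(w)$ is positive. By Lemma~\ref{down} again, $tw\mapsto w$ is a product map $U'\to S_P$. The composition is the required map, with $w_a=F_{h+a}$.

The construction uses only rational linear algebra and a bounded number of small parameters, so it takes polynomial time.
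\end{proof}
\end{theorem}

Composing this with Lemma~\ref{normal} gives our main theorem:

\begin{theorem}[Universality]
\label{universal}
Given a basic open set $S$, one can construct in polynomial time a rational partial TP matrix $M$, with all unspecified entries in two adjacent columns, such that $\C(M)$ is homeomorphic to $S\times\R^h$ for some $h$. The coordinates of the resulting projection $\C(M)\to S$ are quotients of rational polynomials of degree at most two in the unspecified entries, also computable in polynomial time. \qed
\end{theorem}

\begin{cor}
\label{complete}
\textsc{TP completion} is $\ER$-complete, even for partial TP matrices whose unspecified entries lie in two adjacent columns.
\begin{proof}
\textbf{$\ER$-hard:} In Theorem~\ref{universal}, $\C(M)$ is nonempty exactly when $S$ is, so the Fact above applies.

\textbf{In $\ER$:} This was noted in Section~\ref{easy}.
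\end{proof}
\end{cor}

This hardness is separate from that of checking partial TP. A matrix whose unspecified entries lie in two columns has at most four maximal fully specified submatrices, so the biclique criterion of \cite{CJ21} checks it for partial TP in polynomial time.

Since $\C(M)$ is open, it contains a rational point whenever it is nonempty. However, it may not contain one that is short enough to write down.

\begin{cor}
For each $\nu$ there is a rational partial matrix, of length polynomial in $\nu$, which has TP completions but for which every rational TP completion needs $2^{\Omega(\nu)}$ bits.
\begin{proof}
Apply Theorem~\ref{universal} to the set given by $0<2\xi_1<1$ and $0<\xi_{j+1}<\xi_j^2$ for $j<\nu$. A rational TP completion with $b$ bits projects to a rational point of this set whose length is polynomial in $b$ and $\nu$. But $0<\xi_\nu<2^{-2^{\nu-1}}$, so the denominator of $\xi_\nu$ has at least $2^{\nu-1}$ bits.
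\end{proof}
\end{cor}

For TN completion, we recall how a vanishing minor propagates in a TN matrix \cite[Proposition 1.17]{Pin10}.

\begin{fact}
Let $B$ be TN, and suppose its submatrix in rows $a+1,\dots,a+j$ and columns $b+1,\dots,b+j$ has rank $j-1$. Then these $j$ rows of $B$ are dependent, or these $j$ columns are dependent, or the submatrix in rows $>a$ and columns $\le b+j$ has rank $j-1$, or the submatrix in rows $\le a+j$ and columns $>b$ has rank $j-1$.
\end{fact}

\begin{theorem}
\textsc{TN completion} is $\ER$-complete, even for partial matrices whose specified minors are all nonnegative.
\begin{proof}
Membership was noted in Section~\ref{easy}. For hardness, let $A$ be an $m$-by-$n$ partial TP matrix. Form an $(m+n)$-by-$(m+n)$ partial matrix $B$ with $A$ in its upper left corner. Set $b_{ij}=1$ if $i-j=m$ or $j-i=n$, set $b_{ij}=0$ if $i-j>m$ or $j-i>n$, and leave the other new entries unspecified. The $n$-by-$n$ block below $A$ and the $m$-by-$m$ block to the right of $A$ are triangular with unit diagonal.

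The specified entries of a row $i>m$ are $0,\dots,0,1$, in its first $i-m$ columns. So a specified minor that uses such a row is $0$, $1$, or a specified minor of $A$. The same holds for columns $j>n$. Thus all specified minors of $B$ are nonnegative. By Corollary~\ref{complete}, it remains to show that $B$ has a TN completion if and only if $A$ has a TP completion.

Take a TN completion of $B$, and suppose its block $A$ is not TP. A smallest singular contiguous square submatrix of this block, of order $j$ say, has rank $j-1$. The triangular block below $A$ gives rank at least $j$ in the second and third alternatives of the Fact. The triangular block to the right does so in the first and fourth. This is a contradiction.

Conversely, fill in $A$ with a TP completion. Fill the other unspecified entries of $B$ row by row, from left to right. Make each so large that every contiguous minor having it as its lower right entry is positive. This is possible because its cofactor is $1$ or an earlier contiguous minor on the same diagonal. The contiguous minors along the two diagonals of ones are triangular and equal $1$. So every contiguous minor whose main diagonal lies in the band of nonzero entries is positive.

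This property persists if we widen the band by filling an adjacent zero diagonal with a sufficiently small positive number: the old minors stay positive, and the new ones are triangular. Repeating this and using Fekete's Theorem, we find TP matrices arbitrarily close to our completion of $B$. It is therefore TN.
\end{proof}
\end{theorem}

\section{Matrices with Few Unspecified Entries}
\label{few}

In Theorem~\ref{cone}, the number of unspecified entries depends on the number of variables but not on the number of inequalities. This has two further consequences.

An $n$-by-$n$ partial matrix with $x$ unspecified entries can be checked for partial TP in $O(2^xn^3)$ operations \cite{CJ21}. For each fixed $x$, completability can be decided in polynomial time too, as noted in Section~\ref{easy}. Under a standard assumption, the degree of that polynomial must grow with $x$.

\begin{theorem}
\textsc{TP completion} is $\mathrm{W}[1]$-hard when parameterized by the number of unspecified entries, even for partial TP matrices whose unspecified entries lie in two adjacent columns. Unless $\mathrm{FPT}=\mathrm{W}[1]$, it has no polynomial time algorithm on such matrices of size $k$-by-$2k$ with at most $\log_2k$ unspecified entries.
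\begin{proof}
Deciding whether a graph on the vertices $1,\dots,\nu$ has a clique of size $j$ is $\mathrm{W}[1]$-hard with parameter $j$ \cite{DF95}. Consider the following system in $\xi_1,\dots,\xi_j$:
\begin{align*}
&\tfrac34<\xi_i<\nu+\tfrac14,\\
&(\xi_i-a-\tfrac14)(\xi_i-a-\tfrac34)>0&&(1\le a<\nu),\\
&(\xi_i-a)^2+(\xi_{i'}-b)^2>\tfrac12&&(i\ne i';\ a,b\text{ equal or nonadjacent vertices}).
\end{align*}
The vertices of a clique satisfy it. Conversely, the first two lines put each $\xi_i$ within $1/4$ of a vertex, and the third forces these vertices to be distinct and pairwise adjacent. Homogenize to get quadratic forms in $j+1$ variables, and apply Theorem~\ref{cone}. The resulting matrix has $x=6(j+1)^2+8(j+1)+12$ unspecified entries, and it has a TP completion exactly when the clique exists. This proves the first claim.

For the second, repeat one inequality $2^x$ times. This leaves $x$ unchanged and makes $k>2^x$. The reduction now takes time polynomial in $2^x$ and the size of the graph, so a polynomial time algorithm for these instances would put the clique problem in FPT.
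\end{proof}
\end{theorem}

The second consequence concerns how many minors are needed to rule out a completion. We use the terminology of \cite{CJ22}. The \textit{variability} of a partial TP matrix with no TP completion is the least size of a set of unspecified entries that cannot be filled in while remaining partial TP. When this set consists of all unspecified entries, its \textit{atoms} are the contiguous square submatrices containing an unspecified entry. An \textit{inhibiting set} is a minimal set of atoms whose determinants cannot all be made positive. By analogy with Helly's theorem, Carter and Johnson conjectured that inhibiting sets of a partial matrix of variability $x$ have at most $x+1$ atoms \cite[Conjecture 1]{CJ22}. In fact there is no bound in terms of $x$.

\begin{theorem}
For every $m\ge2$ there is a partial TP matrix with $52$ unspecified entries and no TP completion, which has variability $52$, and all of whose inhibiting sets have at least $m$ atoms.
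\begin{proof}
Apply Theorem~\ref{cone} with $n=2$ and
\[ P_i=\bigl(mw_1-(i-1)(w_1+w_2)\bigr)\bigl(mw_1-i(w_1+w_2)\bigr),\qquad 1\le i\le m. \]
The matrix $M$ has $52$ unspecified entries. On $\Delta_2$, the form $P_i$ is positive exactly when $w_1\notin[(i-1)/m,i/m]$. So $S_P$ is empty, and $M$ has no TP completion.

Fill any proper subset of the unspecified entries with their values at $z=0$. A fully specified minor of order $k$ must still omit one of the two middle columns, so the result is partial TP by Lemma~\ref{embed}(b). Hence the variability is $52$.

Fix $i$, and choose $w\in\Delta_2$ with $(i-1)/m<w_1<i/m$. By (iii) in the proof of Theorem~\ref{cone}, $f_j(0,tw)>0$ for all $j\ne i$, $j\ge1$, once $t>0$ is close to $0$. The same holds at $(s,tw)$ for $s>0$ close to $0$. So there are points $z$ arbitrarily near $0$ at which $F_c>0$ for every $c<N$ other than $2d+i$. By the last sentence of Lemma~\ref{realize}, at such a point sufficiently near $0$ every contiguous minor is positive, except the one corresponding to $F_{2d+i}$. Every inhibiting set must therefore contain this atom, for each of the $m$ values of $i$.
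\end{proof}
\end{theorem}

\end{document}
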